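# Exclusion and Endless Competition in High-Dimensional Multi-Component ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimensions, online Independent Component Analysis (ICA) follows an ODE for the overlaps between its estimates and the true components. Conflicting initial overlaps produce competition. We ask whether this competition has to end, and in which states. For the cubic nonlinearity and unskewed sources whose excess kurtoses match its sign, we give a complete answer for every number of components and every learning rate. Almost every trajectory converges to a partial matching of estimates to components, and each matched pair has its single-component overlap. The key is an exclusion principle: two estimates never share a component in the limit, even when orthogonality leaves room for many. For the tanh nonlinearity, competition need not end. At every sufficiently small learning rate, we construct four symmetric sources, all learnable from a decoupled initialization, for which one estimate alternates forever between almost perfect alignment with two different components. This happens on an open set of initializations, and the algorithm itself keeps alternating for any polynomial number of steps.

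## 1 Introduction

ICA separates a linear mixture into independent non-Gaussian sources by optimizing a nonlinear contrast of the whitened data [2, 3]. Its online version combines a stochastic gradient step with an orthogonalization. When the dimension is large and the number of sources is fixed, the overlaps between estimates and components follow a deterministic ODE. Wang and Lu [4] derived this limit for one component, and Genç, Demir and Doğan [1] for several.

The multi-component limit has a *competition regime* [1], in which several estimates approach the same component or one estimate approaches several. The learnability boundaries of [1], and the resulting staircase in the number of recoverable components, are computed for decoupled initializations. In the experiments reported there, competition is a transient that ends with estimates on distinct components. However, gradient noise contributes a drift at leading order, so the ODE is not a gradient flow. This raises the question: *must competition end, and can it end anywhere other than in a decoupled steady state?*

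The two standard nonlinearities give opposite answers. Our contributions are the following.

1. For the cubic nonlinearity we determine the limit of almost every trajectory, through an *exclusion principle* (Theorem 4.1).
2. For the tanh nonlinearity we construct *endless competition* between two almost perfectly recovered components (Theorem 4.3).
3. We show that skewness can let an estimate learn a component that is unlearnable on its own (Proposition 5.2), and that two components suffice for a limit cycle (Proposition 5.3).

**Notation.** As in [1], $\mathcal T(A)=\operatorname{tril}(A+A^\top)-\operatorname{diag}(A)$, and $m_{a,j}$ is the $j$th moment of source $a$. The letter $e$ denotes a standard Gaussian scalar or vector independent of the sources, and $\mathsf g_\nu$ is the density of $\mathcal N(0,\nu)$. Auxiliary symbols are local to each appendix.

## 2 Related work

**Independent component analysis.** Delfosse and Loubaton [6] showed that the population kurtosis contrast has no spurious optima, and based a deflation algorithm on this fact. With tanh, spurious attracting fixed points can occur; see Wei [7]. These results do not involve the noise-induced drift. Basalyga and Rattray [5] studied online ICA near metastable states, and [8, 9] give guarantees for recovering one component. The closest work is [1], which analyzes diagonal steady states and the basins of the first estimate for two components. Theorem 4.1 covers all estimates and almost all initializations. Theorem 4.3 exhibits a failure different from convergence to a spurious point.

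**High-dimensional dynamics of SGD.** The noise-induced drift is an instance of the corrector of Ben Arous, Gheissari and Jagannath [10]. Recovery of a permutation is known for multi-spiked tensor PCA [11] and shallow networks [12], at step sizes small enough for near-perfect alignment. We keep the corrector at full strength, so the limiting overlaps may be small.

Chaudhari and Soatto [13] argued that SGD noise produces circulating probability currents. Mean-field oscillations are known for descent–ascent dynamics [14], where there are two opposing players. Our construction borrows two classical ideas: state-dependent noise can drive a current [15], and complicated dynamics can be built by realizing prescribed Taylor polynomials [16].

## 3 Problem setting

### 3.1 Data model

We use the model of [1], with $p$ fixed and $n\to\infty$. The samples are independent and have the form

$$y_k=n^{-1/2}Uc_k+a_k,\qquad U\in\mathbb R^{n\times p},\quad U^\top U=nI,\quad a_k\sim\mathcal N(0,I-UU^\top/n).$$

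The $p$ sources in $c_k$ are independent of one another and of $a_k$. They have mean zero, variance one and finite moments of all orders.

### 3.2 Online ICA and its overlap dynamics

The estimates are the rows of $X_k\in\mathbb R^{p\times n}$, where $X_kX_k^\top=nI$. They are updated by

$$X_{k+1}=\operatorname{GS}\Big(X_k+\frac{\tau}{\sqrt n}f\big(X_ky_k/\sqrt n\big)y_k^\top\Big).$$

Here $\operatorname{GS}$ is Gram–Schmidt orthogonalization to row norm $\sqrt n$, and $f$ is $\pm x^3$ or $-\tanh x$, applied entrywise. There is no regularizer. The overlap matrix is $X_kU/n$. For a matrix $Q$ with $QQ^\top\preceq I$, set

$$v=Qc+(I-QQ^\top)^{1/2}e,\qquad C=\mathbb E[f(v)f(v)^\top],$$

$$\Psi=\mathbb E[cf(v)^\top]-Q^\top\operatorname{diag}(\mathbb Ef'(v)),\qquad M=Q\Psi.$$

In the time $t=k/n$, the overlaps follow

$$\dot Q=\mathcal B(Q):=\tau\Psi^\top-\tau\mathcal T(M)Q-\frac{\tau^2}{2}\mathcal T(C)Q.\tag{1}$$

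The domain $\mathcal D=\{Q:QQ^\top\prec I\}$ is forward invariant. For each $l$, the first $l$ rows solve a closed system. In particular, the first row $q$ satisfies

$$\dot q=\tau(I-qq^\top)\psi(q)-\frac{\tau^2}{2}W(q)\,q,\tag{2}$$

where $\psi(q)=\mathbb E[cf(v_1)]-q\,\mathbb Ef'(v_1)$ and $W(q)=\mathbb Ef(v_1)^2$.

**Remark 3.1.** In [1], the Gaussian part of $v$ is written using only the diagonal of $I-QQ^\top$. The full covariance is needed for the off-diagonal entries of $C$, so we derive (1) in Appendix A. The difference affects neither (2) nor diagonal trajectories.

## 4 Main results

We start with $f(x)=\varsigma x^3$, where $\varsigma=\pm1$. Put $\kappa_a=m_{a,4}-3$ and $h_a=m_{a,6}-15m_{a,4}+30$. If one estimate sees only component $a$, its squared overlap satisfies $\dot z=2\tau z\,g_a(z)$, where

$$g_a(z)=\varsigma\kappa_az(1-z)-\frac\tau2\big(15+15\kappa_az^2+h_az^3\big).$$

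Call component $a$ *learnable* if $g_a$ has a root in $(0,1)$, and let $\bar z_a$ be the largest such root. This is the condition behind the learnability boundary of [1], with the boundary included.

A *matching* is a matrix with at most one nonzero entry in each row and column, such that a nonzero entry in column $a$ occurs only if $a$ is learnable, and then equals $\pm\sqrt{\bar z_a}$.

**Theorem 4.1 (competition ends in a matching).** *Let $f(x)=\varsigma x^3$, and suppose that $m_{a,3}=0$ and $\varsigma\kappa_a>0$ for all $a$. For every $p\ge1$, every $\tau>0$ and Lebesgue-almost every $Q_0\in\mathcal D$, the solution of (1) converges to a matching. Conversely, a matching is asymptotically stable whenever the roots $\bar z_a$ that it uses are simple.*

*Proof.* We proceed row by row. Once the earlier rows have converged, the next row has a strictly negative growth rate on every component they occupy. A Lyapunov function controls its motion among the other components. The full proof is in Appendix B. ∎

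**Example 4.2.** Orthogonality only requires $\sum_iQ_{ia}^2\le1$, and this does not explain the exclusion. For $\varsigma=1$, $\kappa_a=1$, $h_a=2\cdot10^5$ and $\tau=10^{-3}$, we have $0.05<\bar z_a<0.1$. Ten orthogonal estimates could all have this squared overlap. Nevertheless, for almost every initialization, at most one keeps a nonzero overlap with component $a$.

The next result concerns $f=-\tanh$, the usual choice for sources with positive excess kurtosis.

**Theorem 4.3 (competition need not end).** *Let $f=-\tanh$, $p=4$ and $\delta>0$. For every sufficiently small $\tau$, there are four symmetric sources with smooth densities and positive excess kurtosis, a nonempty open set $\mathcal U\subset\mathcal D$, and $T<\infty$ with the following properties.*

1. *From a suitable diagonal initialization, (1) converges to a diagonal matrix whose diagonal entries all exceed $1-\delta$.*
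2. *If $Q_0\in\mathcal U$, every time interval of length $T$ contains a time at which $Q_{11}>1-\delta$ and a time at which $Q_{12}>1-\delta$.*
3. *Property 2 survives small changes of $\tau$, and small changes of the source laws in the norm $\int(1+|x|)\,d|\mu|(x)$.*
4. *For each fixed $K$, with probability tending to one as $n\to\infty$, property 2 holds for the algorithm throughout its first $n^K$ steps.*

*Proof.* We make the balance between components 1 and 2 an almost neutral variable, and use components 3 and 4 to build a bistable switch. The contrast couples the balance and the switch symmetrically. The $\tau^2$ term breaks this symmetry, which lets us give the two couplings opposite signs. The result is a relaxation oscillator. Appendix C supplies the sources, and Appendix D gives the full proof. ∎

**Remark 4.4.** Without its $\tau^2$ term, (2) is a gradient flow, so the alternation is powered by gradient noise. The sources depend on $\tau$ and are finely tuned, and $T$ is large. The theorem shows that the behavior is robust, but does not suggest that it is typical.

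## 5 Steady state analysis

### 5.1 The staircase under competition

Theorem 4.1 immediately gives the staircase of [1] a global meaning.

**Corollary 5.1.** *Under the assumptions of Theorem 4.1, let $N(\tau)$ be the number of learnable components. For almost every initialization, at most $N(\tau)$ components retain a nonzero overlap. If all the roots $\bar z_a$ are simple, each count $0,1,\dots,N(\tau)$ occurs on a nonempty open set of initializations.*

### 5.2 Learning beyond the boundary

The polynomials $g_a$ describe single-component learning for skewed sources too. The assumption $m_{a,3}=0$ nevertheless cannot be dropped.

**Proposition 5.2.** *Let $f(x)=x^3$ and $p=2$. For every sufficiently small $\tau$, there are skewed sources with $\kappa_1,\kappa_2>0$ such that component 2 is not learnable, but (1) has an asymptotically stable steady state in $\mathcal D$ with $Q_{11}^2\to1$ and $Q_{22}^2\to1/2$ as $\tau\to0$.*

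Skewness correlates the gradient noises of the two estimates, and orthogonalization then cancels part of the second noise. The proof is in Appendix E.1.

### 5.3 Limit cycles with two components

For $p=1$ the ODE is scalar, so every trajectory converges. If we do not ask for a large amplitude, convergence fails already for $p=2$.

**Proposition 5.3.** *Let $f=-\tanh$ and $p=2$. For every sufficiently small $\tau$, there are symmetric sources with smooth densities for which (2) has an attracting hyperbolic periodic orbit.*

The proof is in Appendix E.2.

## 6 Conclusion

Under the assumptions of Theorem 4.1, competition decides which matching is reached but creates no other attracting behavior. Skewness can create new steady states. With tanh, the dynamics may never settle, even though every component is learnable. Our results concern Gram–Schmidt orthogonalization and initial overlaps of order one. We leave open whether Theorem 4.1 holds for symmetric orthogonalization.

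## References

[1] E. İ. Genç, S. Demir and Z. Doğan. Learnability and competition in high-dimensional multi-component ICA. arXiv:2605.08552, 2026.

[2] P. Comon. Independent component analysis, a new concept? *Signal Processing* 36, 1994.

[3] A. Hyvärinen. Fast and robust fixed-point algorithms for independent component analysis. *IEEE Trans. Neural Networks* 10, 1999.

[4] C. Wang and Y. M. Lu. The scaling limit of high-dimensional online independent component analysis. *NeurIPS*, 2017.

[5] G. Basalyga and M. Rattray. Statistical dynamics of on-line independent component analysis. *JMLR* 4, 2003.

[6] N. Delfosse and P. Loubaton. Adaptive blind separation of independent sources: a deflation approach. *Signal Processing* 45, 1995.

[7] T. Wei. A study of the fixed points and spurious solutions of the FastICA algorithm. arXiv:1408.6693.

[8] C. J. Li and M. I. Jordan. Stochastic approximation for online tensorial independent component analysis. *COLT*, 2021.

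[9] F. Ricci, L. Bardone and S. Goldt. Feature learning from non-Gaussian inputs: the case of Independent Component Analysis in high dimensions. *ICML*, 2025.

[10] G. Ben Arous, R. Gheissari and A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. arXiv:2206.04030.

[11] G. Ben Arous, C. Gerbelot and V. Piccolo. Stochastic gradient descent in high dimensions for multi-spiked tensor PCA. arXiv:2410.18162.

[12] Y. Ren, E. Nichani, D. Wu and J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.

[13] P. Chaudhari and S. Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. *ICLR*, 2018.

[14] J.-C. Mourrat and L. Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134.

[15] M. Büttiker. Transport as a consequence of state-dependent diffusion. *Z. Phys. B* 68, 1987.

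[16] P. Poláčik. Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. *J. Differential Equations* 89, 1991.

[17] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[18] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

## Appendix A. Derivation of the overlap ODE

The field $\mathcal B$ is bounded and Lipschitz on $\overline{\mathcal D}$, because the Gaussian expectations that define it are smooth in the covariance. Write $\widehat Q_k=X_kU/n$.

**Lemma A.1.** *Fix $K$. With probability tending to one, for all $k\le n^K$ and $j\le n$,*

$$\Big\|\widehat Q_{k+j}-\widehat Q_k-\frac1n\sum_{i=k}^{k+j-1}\mathcal B(\widehat Q_i)\Big\|\le n^{-1/4}.$$

*Proof.* Condition on $X_k$ and put $Q=\widehat Q_k$. The vector $v=X_ky_k/\sqrt n$ is $Qc$ plus an independent Gaussian vector of covariance $I-QQ^\top$. Let $g=f(v)$. Before orthogonalization, the normalized Gram matrix is $I+E$, where

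$$E=\frac\tau n(gv^\top+vg^\top)+\frac{\tau^2\|y_k\|^2}{n^2}gg^\top.$$

If $L$ is its Cholesky factor, then $\widehat Q_{k+1}=L^{-1}(Q+\tau gc^\top/n)$. For $\|E\|\le1/2$ we have $L^{-1}=I-\frac12\mathcal T(E)+O(\|E\|^2)$. All moments of $nE$ are bounded, so the complementary event has superpolynomially small probability. Its contribution is negligible because overlaps are bounded.

With $\Delta=\operatorname{diag}(\mathbb Ef'(v))$, Gaussian integration by parts gives

$$\mathbb E[gc^\top]=\Psi^\top+\Delta Q,\qquad \mathbb E[gv^\top]=M^\top+\Delta.$$

Also $\|y_k\|^2/n=1+O(n^{-1/2})$ in $L^2$, and $\mathcal T(M+M^\top)=2\mathcal T(M)$. The terms containing $\Delta$ cancel. Hence $n(\widehat Q_{k+1}-\widehat Q_k)$ has conditional mean $\mathcal B(Q)+O(n^{-1/2})$ and uniformly bounded moments of every order. Burkholder's inequality and a union bound finish the proof. ∎

Gronwall's inequality now gives convergence to (1) on bounded time intervals. For the invariance of $\mathcal D$, put $\Sigma=I-QQ^\top$ and $A=\tau\mathcal T(M)+\frac{\tau^2}2\mathcal T(C)$. Then $\dot\Sigma=-A\Sigma-\Sigma A^\top+\tau^2C$. This preserves positive definiteness because $C\succeq0$.

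## Appendix B. Formal proof of Theorem 4.1

### B.1 The equation for the next row

Define

$$k_a=|\kappa_a|,\quad d=7.5\tau,\quad\alpha_a=k_a+7.5\tau\kappa_a,\quad\beta_a=\tau h_a/2,\quad\gamma_a=k_a+3\tau\kappa_a,$$

and $\ell_a(z)=\alpha_az^2+\beta_az^3$. Then $g_a(z)=k_az-\ell_a(z)-d$.

Both $g_a(0)$ and $g_a(1)=-\tau m_{a,6}/2$ are negative. Thus $g_a$ has zero or two roots in $(0,1)$, counted with multiplicity. We have $g_a'(\bar z_a)\le0$, and $g_a'>0$ at a smaller root.

The vector $v$ has identity covariance and vanishing third cumulants. The moment–cumulant formula therefore gives $\Psi_{al}=k_aQ_{la}^3$ and, for $i\ne l$,

$$\begin{aligned}C_{ll}&=15+\sum_a\big(15\kappa_aQ_{la}^4+h_aQ_{la}^6\big),\\ C_{il}&=\sum_a\big[h_aQ_{ia}^3Q_{la}^3+3\kappa_a(Q_{ia}Q_{la}^3+Q_{ia}^3Q_{la})\big].\end{aligned}\tag{3}$$

Freeze the first $l-1$ rows at a matching that occupies the set $O$ of columns. Write $q$ for row $l$ and $z_a=q_a^2$. Substituting (3) into (1) gives

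$$\dot q_a=\tau q_a\rho_a(z),\qquad \rho_a(z)=k_az_a-\lambda(z)-\mathbf 1_{a\in O}\,\bar z_a\big[\gamma_a(z_a+\bar z_a)+2\beta_a\bar z_az_a\big],\tag{4}$$

where $\lambda(z)=d+\sum_b\ell_b(z_b)$.

### B.2 The exclusion principle

**Lemma B.1.** *Suppose that at least one component is learnable.*

(a) *Every component satisfies $\ell(z)\ge-3\tau z$ on $[0,1]$.*

(b) *Every learnable component satisfies one of the following:*

- *$\alpha>0$, $\gamma\ge0.4\alpha$ and $\beta\ge-0.6\alpha$;*
- *$\alpha\le0<\gamma$.*

*Proof.* A unit-variance variable satisfies $m_6\ge m_4^2$ by Cauchy–Schwarz. For a source, this says $h\ge\kappa^2-9\kappa-6$. The variable $\sqrt z\,c+\sqrt{1-z}\,e$ has fourth moment $3+\kappa z^2$ and sixth moment $15+15\kappa z^2+hz^3$. So for a learnable component,

$$\tau(3+\kappa\bar z^2)^2\le2k\bar z(1-\bar z)\le k/2.\tag{5}$$

*Case $\varsigma=1$.* Here $\kappa=k$ and $\beta\ge-\tau(4.5k+3)$. Thus $\ell(z)\ge-3\tau z^3$, which proves (a). For a learnable component, (5) gives $\tau\le k/18$. Hence $\beta\ge-4.5\tau k-k/6\ge-0.6\alpha$. Also $\gamma=k(1+3\tau)\ge0.4\alpha$.

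*Case $\varsigma=-1$.* Here $\kappa=-k$ and $0<k\le2$. We first show that $\tau<1/5$. We have

$$15-15kz^2+hz^3-10kz(1-z)\ge15-10kz-5kz^2+(k^2+9k-6)z^3.$$

For $z\in[0,1]$, the right side is nonincreasing in $k\in[0,2]$. At $k=2$ and $z=1-t$, it equals

$$1-8t+38t^2-16t^3\ge1-8t+22t^2>0.$$

Evaluating at a root of $g$ for a learnable component gives $\tau<1/5$.

Now every component has $\alpha\ge-2.5\tau k$ and $\beta\ge\tau(4.5k-3)$. Therefore

$$\ell(z)\ge-\tau\big[2.5kz^2(1-z)+3z^3\big]\ge-\tau z(5z-2z^2)\ge-3\tau z.$$

For (b), note that $\gamma=k(1-3\tau)$ is positive and at least $\alpha$. This settles the case $\beta\ge0$. If $\beta<0$, then $k^2+9k-6<0$, so $k<2/3$. By (5), $\tau\le9k/98<k/10<1/15$. It follows that $\alpha\ge k/2$ and $\beta\ge-3\tau\ge-0.6\alpha$. ∎

**Lemma B.2 (exclusion).** *If $a\in O$, $z_a\le1-\bar z_a$ and $\sum_bz_b\le1$, then $\rho_a(z)<0$.*

*Proof.* Drop the index $a$, and set

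$$r=z_a/\bar z,\qquad A=\alpha\bar z^2,\qquad B=\beta\bar z^3,\qquad G=\gamma\bar z^2.$$

The conditions $g(\bar z)=0$ and $g'(\bar z)\le0$ become $k\bar z=A+B+d$ and $d\le A+2B$. Lemma B.1(a) gives $\sum_{b\ne a}\ell_b(z_b)\ge-0.4d$. Hence

$$\rho_a\le d(r-0.6)+A(r-r^2)-G(1+r)-B(r+r^3).\tag{6}$$

For $r\ge0.6$, substituting $d\le A+2B$ gives

$$\rho_a\le A(2r-r^2-0.6)-G(1+r)-B(r^3-r+1.2).\tag{7}$$

Note that $r^3-r+1.2>0$.

Suppose first that $\alpha\le0<\gamma$. Then $B>-A/2\ge0$. For $r\le0.6$, all the terms in (6) are nonpositive and the third is negative. For $r\ge0.6$, (7) gives

$$\rho_a\le\tfrac12Ar(r^2-2r+3)-G(1+r)<0.$$

In the other case of Lemma B.1(b), we have $A>0$ and $G\ge0.4A$. Since $\bar z(1+r)\le1$, we also have $B\ge-0.6A/(1+r)$. For $r\le0.6$, (6) gives

$$\rho_a\le A(1.2r-r^2-0.4)\le-0.04A.$$

For $r\ge0.6$, (7) gives

$$\rho_a\le\frac{A}{1+r}\big(-0.4r^3+0.6r^2-0.28\big)\le-\frac{0.08A}{1+r}.\qquad∎$$

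### B.3 Global convergence

We use three standard facts. The limit set $L$ of a bounded solution of an asymptotically autonomous ODE is compact, connected, invariant and internally chain transitive for the limiting flow. This has two consequences [17, Sections 5 and 6].

- **(F1)** If $L$ contains an asymptotically stable equilibrium, it equals that point.
- **(F2)** Let $L_0\subset L$ be compact and invariant. Suppose a continuous function takes finitely many values on $L_0$ and increases strictly along orbits in $L\setminus L_0$. Then $L=L_0$.

The third follows from the center-stable manifold theorem [18, Theorem III.7].

- **(F3)** If an equilibrium of a smooth ODE has an eigenvalue with positive real part, the initial conditions converging to it form a null set.

Assume inductively that the first $l-1$ rows converge to a matching. Row $l$ is then asymptotically autonomous with limiting equation (4). Let $L$ be its limit set.

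The rows and columns of $Q$ have norm at most one, so Lemma B.2 applies on $L$. By compactness, for $a\in O$ the rate $\rho_a$ is bounded above on $L$ by a negative constant. A point of $L$ with $q_a\ne0$ would have an unbounded backward orbit. Thus $q_a=0$ on $L$ for all $a\in O$, and on $L$,

$$\dot z_a=2\tau z_a\big(k_az_a-\lambda(z)\big).$$

The origin is asymptotically stable for (4). So if $0\in L$, then $L=\{0\}$ by (F1). Otherwise, put $S=\sum_bk_bz_b$ and $\pi_a=k_az_a/S$. Then

$$\frac d{dt}\sum_a\pi_a^2=4\tau S\Big[\sum_a\pi_a^3-\Big(\sum_a\pi_a^2\Big)^2\Big]\ge0.$$

Equality holds exactly when $\pi$ is uniform on its support. This defines finitely many invariant rays, so (F2) and connectedness place $L$ in one of them. On a ray, the equation is scalar and polynomial, and it is not identically zero because $\lambda(0)>0$. Applying (F2) to a primitive of its right side shows that $L$ is one of finitely many equilibria.

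Suppose this equilibrium has at least two nonzero coordinates. On its support, in the variables $\log z_a$, the Jacobian is $2\tau\lambda I$ plus a matrix of rank at most one. Here $\lambda=k_az_a>0$, so there is a positive eigenvalue. If it has one nonzero coordinate, then $g_a(z_a)=0$, and there is a positive eigenvalue unless $z_a=\bar z_a$.

The Jacobian of the first $l$ rows is block triangular, so it inherits any such eigenvalue. By (F3) and Fubini's theorem, these unstable limits occur only for a null set of $Q_0$. This completes the induction.

Finally, at a matching the Jacobian block of each row is diagonal. Its entries are of three kinds:

- $2\tau\bar z_ag_a'(\bar z_a)$ for the row's own component;
- $\tau\rho_b$ for components occupied by earlier rows;
- $-\tau\lambda$ for the other components, where $\lambda$ equals $d$ or $k_a\bar z_a$.

All are negative when the roots used are simple. ∎

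## Appendix C. Sources with a prescribed local contrast

Let $G=-\log\cosh$ and $\Gamma(V)=\mathbb EG(\sqrt V e)$. Let $\mathcal V$ be the space of even, smooth, compactly supported functions $\phi$ with $\int\phi=\int x^2\phi=0$. For $\phi_1,\dots,\phi_m\in\mathcal V$ and $V>\nu|q|^2$, define

$$\Phi(V,q)=\int\mathbb EG\Big(q\cdot c+\sqrt{V-\nu|q|^2}\,e\Big)\prod_{a=1}^m(\mathsf g_\nu+\phi_a)(c_a)\,dc.$$

Since $G''=\tanh^2-1$, the heat equation shows that the corresponding expectation of $\tanh^2$ is

$$W=1+2\partial_V\Phi.\tag{8}$$

**Lemma C.1.** *Fix $m,N\ge1$, $\nu>0$, $q^*\in(0,\infty)^m$ and $V^*>\nu|q^*|^2$. There are $\phi_1,\dots,\phi_{m-1}\in\mathcal V$, with $\sup|\phi_a|/\mathsf g_\nu$ as small as desired, and a linear map $J\mapsto\phi_m\in\mathcal V$ with the following property. For every polynomial $J$ of degree at most $N$, the order-$N$ Taylor polynomial of $\Phi-\Gamma$ at $(V^*,q^*)$ is $J$.*

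In particular, every sufficiently small $J$ is realized by positive densities of variance $\nu$.

*Proof.* Define the entire functions

$$\chi_a(t)=1+e^{\nu t^2/2}\int\phi_a(x)\cos(tx)\,dx.$$

Integrating the Fourier identity $\operatorname{sech}^2x=\int_0^\infty\frac{\omega\cos\omega x}{\sinh(\pi\omega/2)}\,d\omega$ twice in $x$ gives

$$\Phi(V,q)-\Gamma(V)=\int_0^\infty\frac{e^{-V\omega^2/2}}{\sinh(\pi\omega/2)}\Big[\prod_a\chi_a(\omega q_a)-1\Big]\frac{d\omega}\omega.\tag{9}$$

The function $\rho(\omega)=e^{-V^*\omega^2/2}/\sinh(\pi\omega/2)$ has simple poles at $2\mathrm i,4\mathrm i,\dots$. Write $D=\omega\partial_\omega$. On $\chi_a(\omega q_a)$, the operator $q_a\partial_{q_a}$ acts as $D$.

**The first $m-1$ sources.** Assign $N+1$ of these poles to each $\alpha\in\{0,\dots,N\}^{m-1}$, using no pole twice. Expand $\Phi-\Gamma=\sum_{S\ne\varnothing}\Phi_S$, where $\Phi_S$ is multilinear in $(\phi_a)_{a\in S}$. For $a=1,\dots,m-1$ in turn, choose $\phi_a\in\mathcal V$ so that:

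1. the order-$N$ Taylor polynomial of $\Phi_S$ vanishes whenever $\max S=a$;
2. $D^j\chi_a(\omega q_a^*)=\mathbf 1_{j=\alpha_a}$ for $0\le j\le N$, at every pole $\omega$ assigned to $\alpha$.

Condition 1 and membership in $\mathcal V$ require orthogonality to finitely many functions of polynomial growth. Condition 2 prescribes real values for the integrals against $\partial_s^j\cosh(sx)$, at finitely many distinct $s>0$. These even functions are linearly independent modulo functions of polynomial growth. Hence the conditions can be met simultaneously.

Consider the square matrix obtained by evaluating the functions

$$\omega^{2i}\prod_{a<m}D^{\alpha_a}\chi_a(\omega q_a^*),\qquad0\le i\le N,\quad\alpha\in\{0,\dots,N\}^{m-1},\tag{10}$$

at the selected poles. It is block diagonal with invertible Vandermonde blocks. Now multiply $\phi_1,\dots,\phi_{m-1}$ by $\varepsilon$. Condition 1 is preserved. The determinant is a polynomial in $\varepsilon$ that is nonzero at $\varepsilon=1$, so it is nonzero for all small $\varepsilon>0$. Fix such an $\varepsilon$.

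**The last source.** By condition 1, the Taylor polynomial of $\Phi-\Gamma$ is now linear in $\phi_m$. It suffices to show that this linear map is onto.

If it is not, some nonzero combination of the operators $\partial_V^i\prod_a(q_a\partial_{q_a})^{\alpha_a}$, of order at most $N$ and evaluated at $(V^*,q^*)$, annihilates its image. By (9), for every $\phi_m\in\mathcal V$,

$$\sum_{j=0}^N\int_0^\infty\rho(\omega)E_j(\omega)\,D^j\big[\chi_m(\omega q_m^*)-1\big]\frac{d\omega}\omega=0.$$

Here each $E_j$ is a combination of the functions (10), and not all coefficients vanish.

Integrate by parts and put $K=\sum_j(-D)^j(\rho E_j)$. There are no boundary terms, because $\chi_m-1=O(\omega^4)$ at zero and the integrands have Gaussian decay. Take $\phi_m$ to be the fourth derivative of an arbitrary even test function. It follows that the integrable function $\omega^3K(\omega)e^{\nu(q_m^*\omega)^2/2}$ has zero cosine transform. So the meromorphic function $K$ vanishes identically.

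Let $j$ be the largest index for which $E_j$ has a nonzero coefficient. By the invertibility above, $E_j$ is nonzero at one of the selected poles. There $K$ has a pole of order $j+1$, which is a contradiction. ∎

## Appendix D. Formal proof of Theorem 4.3

We may assume $\delta<1/10$ and prove the theorem with $4\delta$ in place of $\delta$.

### D.1 Reduction to sources of smaller variance

Equation (2) makes sense for sources of any variance. Gaussian integration by parts gives $\psi=\nabla F$, where

$$F(q)=\mathbb EG\big(q\cdot c+\sqrt{1-|q|^2}\,e\big).$$

Since $f$ and $f'$ are bounded, the right side of (2) is continuous in the source laws for the norm $\int(1+|x|)\,d|\mu|$, uniformly in $q$.

A symmetric law $\mu$ of variance less than one is a limit in this norm of the unit-variance laws

$$(1-\varrho)\mu+\varrho\,\mathcal N(0,b_\varrho^2),\qquad\varrho\downarrow0,\tag{11}$$

because $b_\varrho\asymp\varrho^{-1/2}$. Their fourth moments tend to infinity. We will construct sources of variance close to $1/2$, prove that the alternation tolerates small errors in (2), and apply (11) at the end.

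### D.2 Coordinates

Work in the positive orthant. Put $z_a=q_a^2$, $Z=\sum_az_a$ and $\vartheta=\tau/(4(1-Z))$. Equation (2) becomes

$$\dot z=4\tau\big(\operatorname{diag}z-zz^\top\big)\big(\nabla_zF-\vartheta W\mathbf 1\big).$$

Introduce

$$x=(z_3,z_4),\qquad y=(x,Z),\qquad R=z_1+z_2=Z-x_1-x_2,\qquad s=\frac{z_1-z_2}{R}.$$

In the coordinates $(y,s)$, the chain rule gives

$$\dot y=4\tau\,\mathcal G\,(\nabla_yF-\vartheta W\mathbf e_Z),\qquad\dot s=\frac{4\tau}R(1-s^2)\,\partial_sF,\tag{12}$$

where $\mathbf e_Z=(0,0,1)^\top$ and

$$\mathcal G=\begin{pmatrix}\operatorname{diag}x-xx^\top&(1-Z)x\\(1-Z)x^\top&Z(1-Z)\end{pmatrix}.$$

For now, give sources 1 and 2 the density $\mathsf g_{1/2}$. Take sources 3 and 4 of the form in Appendix C, with $\nu=1/2$. Then $F=\Phi(1-Z/2,q_3,q_4)$, which we write as $\Phi(y)$. A subscript $Z$ denotes differentiation at fixed $x$. By (8), $W=1-4\Phi_Z$. Thus (12) reads $\dot s=0$ and $\dot y=\mathcal M\nabla U$, with

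$$U=\Phi+\frac\tau4\log(1-Z+\tau),\qquad\mathcal M=4\tau\,\mathcal G\operatorname{diag}(1,1,1+4\vartheta).$$

### D.3 The switch: sources 3 and 4

If all four sources have density $\mathsf g_{1/2}$, then $U$ is a function $U_0(Z)$. Put $H(V)=\mathbb E\tanh^2(\sqrt Ve)$, so that $0<H<1$ and $H'>0$. Then

$$U_0'(Z)=\frac{1-H(1-Z/2)}4-\frac{\tau}{4(1-Z+\tau)}.$$

This is negative at $Z=1$. For a large constant $C_0$ and small $\tau$, it is positive at $Z=1-C_0\tau$. So it has a zero $Z^*=1-O(\tau)$, at which

$$U_0''(Z^*)=\frac{H'}8-\frac{(1-H)^2}{4\tau}.$$

Fix any $\tau$ small enough that $Z^*>1-\delta$ and $U_0''(Z^*)<0$.

Take $x^*=(b,b)$ and $y^*=(x^*,Z^*)$. Multiplying $\mathcal M(y^*)$ on both sides by $\operatorname{diag}(b^{-1/2},b^{-1/2},1)$ gives a matrix that tends to a positive diagonal matrix as $b\to0$. We can therefore fix $b<\delta/2$ so that $\mathcal M(y^*)$ has positive definite symmetric part.

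Let $(\xi,\zeta)$ be orthonormal coordinates for $x-x^*$, with the $\xi$-axis along $(\cos\varphi,\sin\varphi)$. Lemma C.1, with $N=4$, provides sources 3 and 4 for which

$$U=U_0(Z-\sigma\xi)+\sigma\Big(\frac{\eta^2\xi^2}2-\frac{\xi^4}{12}-\frac{\zeta^2}2\Big)+O(|y-y^*|^5).\tag{13}$$

The required Taylor polynomial has size $O(\sigma)$, uniformly in $\varphi$ and $\eta\in(0,1]$. So for small $\sigma>0$, the densities are positive and as close to $\mathsf g_{1/2}$ as we wish. They range over a bounded subset of a finite-dimensional space. The remainder in (13) therefore has gradient $O(|y-y^*|^4)$, uniformly in $\eta$.

### D.4 The coupling: sources 1 and 2

By (13), $\Phi_Z(y^*)=(1-H)/4$ and $\Phi_{ZZ}(y^*)=H'/8$. Both are positive and independent of $\sigma,\varphi,\eta$. Evaluating at $y^*$, define

$$a_0=R\Phi_{ZZ},\qquad\beta=\frac{a_0}{\Phi_Z},\qquad\gamma=\frac{4\vartheta a_0}{1+4\vartheta}>0.$$

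Let $P$ be the even polynomial defined by

$$P\,\mathsf g_{1/2}=\big(\tfrac14\partial_\nu^2+\tfrac\beta2\partial_\nu\big)\mathsf g_\nu\big|_{\nu=1/2}.$$

Give sources 1 and 2 densities proportional to $(1+\epsilon P/2)^2\mathsf g_{1/2}$ and $(1-\epsilon P/2)^2\mathsf g_{1/2}$. The normalizing constants are $1+O(\epsilon^2)$.

Differentiating in the variance of source $a\in\{1,2\}$ acts on expectations as $-2z_a\partial_Z$. Also $z_1-z_2=Rs$ and $z_1^2-z_2^2=R^2s$. Hence, in $C^1$ on compact subsets of the coordinate domain,

$$F=\Phi+\epsilon sA+O(\epsilon^2),\qquad W=1-4\Phi_Z+\epsilon sB+O(\epsilon^2),$$

where

$$A=R^2\Phi_{ZZ}-\beta R\Phi_Z,\qquad B=-4(R^2\Phi_{ZZZ}-\beta R\Phi_{ZZ}).$$

At $y^*$ we have $A=0$ and $A_Z=a_0-B/4$. Consequently $A_Z-\vartheta B=(1+4\vartheta)(A_Z-\gamma)$ there, and (12) becomes

$$\begin{aligned}\dot y&=\mathcal M\big[\nabla U+\epsilon s\big(\nabla A(y^*)-\gamma\mathbf e_Z\big)\big]+O(\epsilon|y-y^*|+\epsilon^2),\\ \dot s&=\frac{4\tau\epsilon}R(1-s^2)\,\nabla A(y^*)\cdot(y-y^*)+O(\epsilon|y-y^*|^2+\epsilon^2).\end{aligned}\tag{14}$$

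The term $\gamma\mathbf e_Z$ is the asymmetry created by the noise.

Replace $y$ by the affine coordinates $(\xi,w)$, where $w=(\zeta,Z-Z^*-\sigma\xi)$. Then $\partial_\xi$ is differentiation along $(\cos\varphi,\sin\varphi,\sigma)$. By (13), $\partial_\xi U_Z=\partial_\xi U_{ZZ}=0$ at $y^*$. Therefore

$$\partial_\xi A(y^*)=-a_0(\cos\varphi+\sin\varphi)+C_1\sigma,$$

with $C_1$ independent of $\sigma,\varphi,\eta$. Fix a small $\sigma$, and then choose $\varphi$ so that $\partial_\xi A(y^*)=\gamma\sigma/2$. The $\xi$-component of $\nabla A(y^*)-\gamma\mathbf e_Z$ is then $-\gamma\sigma/2$, so the two couplings have opposite signs.

Finally, put

$$\bar s=1-3\delta,\qquad S=s/\bar s,\qquad\epsilon=\frac{4\eta^3}{3\gamma\bar s}.$$

Only $\eta$ remains free. Implicit constants below are independent of $\eta$.

### D.5 Reduction to a planar oscillator

We now consider any absolutely continuous curve that solves (14) with an additional error of size at most $\eta^5$. Let $\Lambda=\operatorname{diag}(\sigma,|U_0''(Z^*)|)$, and work in the region

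$$|\xi|\le4\eta,\qquad w^\top\Lambda w\le L^2\eta^6,\qquad|S|\le1+2\delta.\tag{15}$$

There $|s|\le1-\delta$. The bracket in the first line of (14) has components

$$\omega_\xi=\sigma\Big(\eta^2\xi-\frac{\xi^3}3-\frac23\eta^3S\Big)+O(\eta^4),\qquad\omega_w=-\Lambda w+O(\eta^3).$$

The constant in $O(\eta^3)$ is independent of $L$ once $\eta$ is small in terms of $L$.

Write $\mathcal M(y^*)$ in the coordinates $(\xi,w)$ as a block matrix $(m_{ij})_{i,j\le2}$. This change of coordinates is a congruence, so the symmetric part remains positive definite. The same then holds for $m_{22}$, and the scalar Schur complement $m=m_{11}-m_{12}m_{22}^{-1}m_{21}$ is positive. We have

$$\dot\xi=m_{11}\omega_\xi+m_{12}\omega_w+O(\eta^4),\qquad\dot w=m_{21}\omega_\xi+m_{22}\omega_w+O(\eta^4).$$

In particular,

$$\frac d{dt}\,w^\top\Lambda w\le-c|w|^2+C\eta^3|w|,$$

with $c,C>0$ independent of $L$. For a large fixed $L$, the curve cannot leave (15) through its constraint on $w$.

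Define $X=(\xi-m_{12}m_{22}^{-1}w)/\eta=\xi/\eta+O(\eta^2)$. The terms containing $\omega_w$ cancel, leaving $\eta\dot X=m\omega_\xi+O(\eta^4)$. In the time $m\sigma\eta^2t$, we obtain

$$X'=X-\frac{X^3}3-\frac23S+O(\eta),\qquad S'=c_0\eta^2(1-s^2)\big(X+O(\eta)\big),\tag{16}$$

for a constant $c_0>0$.

### D.6 Alternation

Take $\eta$ small. The field in (16) points inward at $X=\pm3$, so $|X|\le3$ is preserved. This enforces the constraint on $\xi$ in (15). Suppose that $1\le X\le3$ and $-1-2\delta\le S\le1-\delta$. The curve passes through three stages.

1. While $S\le1-\delta$, we have $X'>0$ near $X=1$. So $X\ge1$ persists, and $S$ rises to $1-\delta$ at a rate of order $\eta^2$.

2. The variable $S$ keeps rising at a rate of that order until either $S=1+\delta$ or $X=1/2$.

3. From then on, $X'\le-\delta/4$ as long as $X\ge-1$ and $S$ has moved by at most $\delta/2$. In the first case this follows from $X-X^3/3\le2/3$ on $[-1,3]$. In the second it follows from $X-X^3/3\le11/24$ on $[-1,1/2]$. Thus $X$ reaches $-1$ within time $16/\delta$, during which $S$ moves by only $O(\eta^2)$.

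We have arrived at $X=-1$ with $-1+\delta\le S<1+2\delta$. This is the mirror image of the starting condition, and the estimates (16) are unchanged under $(X,S)\mapsto(-X,-S)$. The argument therefore repeats forever inside (15). Each passage takes a time bounded in terms of $\eta$.

Throughout, $R>1-2\delta$. When $S=1-\delta$,

$$Q_{11}^2=\tfrac12R(1+s)>(1-2\delta)^2>1-4\delta.$$

The same holds for $Q_{12}^2$ when $S=-1+\delta$.

Fix $\eta$. Let $\mathcal U$ consist of the matrices in $\mathcal D$ whose first row is positive and satisfies $1<X<3$, $|S|<1-\delta$ and $w^\top\Lambda w<L^2\eta^6$. Pass to unit-variance sources by (11), with $\varrho$ so small that the resulting error is at most $\eta^5/2$. This proves property 2. The remaining tolerance proves property 3.

For property 4, interpolate the first row of $\widehat Q_k$ linearly between multiples of $\lfloor hn\rfloor$ steps. On the event of Lemma A.1, this curve solves (2) with error $O(h)+o(1)$, and it stays within $O(h)+o(1)$ of the iterates. For a small fixed $h$, the preceding argument applies.

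For property 1, diagonal matrices are invariant under (1), because the $v_i$ are then independent and symmetric and $f$ is odd. Each diagonal entry follows the single-component equation. For the density $\mathsf g_{1/2}$, its drift at squared overlap $z$ is a positive multiple of $U_0'(z)$. It is therefore positive at some $z_0\in(1-\delta,Z^*)$, which can be fixed together with $\tau$. All four sources can be taken close enough to $\mathsf g_{1/2}$ to preserve this sign. Starting from $\sqrt{z_0}\,I$, every diagonal entry then increases to a limit. ∎

## Appendix E. Proofs for Section 5

### E.1 Proof of Proposition 5.2

We use the notation of Appendix B.1. Fix source 1 with $\kappa_1>0$ and $m_{1,3}\ne0$. Fix a small $m_{2,3}\ne0$, and define

$$\mu=m_{1,3}m_{2,3},\qquad Y_0=-2^{-3/2}\mu/\kappa_1,\qquad\theta=\kappa_1Y_0^4.$$

Choose source 2 with this third moment, with $h_2=0$, and with $\kappa_2=4\tau(1+d)(7.5-\theta\tau^3)$. These moments are close to the Gaussian ones, so a small compactly supported perturbation of $\mathsf g_1$ realizes them. With $z_*=1/(2(1+d))$,

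$$g_2(z)=-\theta\tau^4-\kappa_2(1+d)(z-z_*)^2<0.$$

Thus component 2 is not learnable.

The first row has the linearly stable equilibrium $(\sqrt{\bar z_1},0)$, where $1-\bar z_1\asymp\tau$. Freeze it there, and let $q$ be the second row. Skewness adds $20\mu q_1^3q_2^3$ to $C_{22}$ and $\mu\bar z_1^{3/2}q_2^3$ to $C_{12}$ in (3). Hence

$$\begin{aligned}\dot q_1&=\tau q_1\big[\rho_1-10\tau\mu q_1^3q_2^3\big]-\tau^2\mu\bar z_1^2q_2^3,\\ \dot q_2&=\tau q_2\big[g_2(q_2^2)-\ell_1(q_1^2)-10\tau\mu q_1^3q_2^3\big].\end{aligned}$$

Substitute $q_1=\tau Y$ and $q_2=(z_*+\tau^{3/2}\zeta)^{1/2}$. With errors tending to zero locally in $C^1$ as $\tau\to0$,

$$\begin{aligned}\dot Y&=\tau\big[-\kappa_1(Y-Y_0)+o(1)\big],\\ \dot\zeta&=\tau^{7/2}\big[-\theta-30\zeta^2-\kappa_1Y^4+10\kappa_1Y_0Y^3+o(1)\big].\end{aligned}$$

The limiting brackets vanish at $(Y_0,\sqrt{4\theta/15})$, where their Jacobian is triangular with negative diagonal. For small $\tau$ there is therefore a nearby equilibrium with negative trace and positive determinant. By block triangularity, the corresponding steady state of (1) is asymptotically stable.

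It lies in $\mathcal D$, because $I-QQ^\top$ has diagonal entries of orders $\tau$ and $1$ and off-diagonal entries $O(\tau)$. ∎

### E.2 Proof of Proposition 5.3

Apply Lemma C.1 with $m=2$, $\nu=V^*=1$, $q^*=(1/2,1/2)$ and $N=7$. Put $W_0=\mathbb E\tanh^2e$. By (8), the order-six Taylor polynomials of $F-\Gamma(1)$ and $W-W_0$ can be prescribed independently, provided they are small.

Let $x=q-q^*$. For a symmetric matrix $H$ and a cubic polynomial $P$, prescribe

$$F\equiv\Gamma(1)-\frac{\tau W_0}4\log(1-|q|^2)+\frac{\eta^3}2x^\top Hx,\qquad W\equiv W_0-\frac{2\eta^4}\tau P(x/\eta).$$

These choices are admissible if $\tau$ is small and then $\eta$ is small. With $X=x/\eta$ and time $\tau\eta^3t$, equation (2) becomes

$$X'=AX+P(X)q^*+O(\eta),\qquad A=(I-q^*q^{*\top})H,$$

locally in $C^1$.

Choose $H$ so that $Aq^*$ is not parallel to $q^*$. Choose a linear form $\ell$ with $\ell(q^*)=0$ and $\ell(Aq^*)=1$. In the coordinates $\xi_1=\ell(X)$ and $\xi_2=\ell(AX)$, the limiting system is

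$$\xi_1'=\xi_2,\qquad\xi_2'=\ell(A^2X)+P(X).$$

Choose $P$ so that the last expression equals $-\xi_1+(1-\xi_1^2)\xi_2$. This is the van der Pol equation. Its attracting hyperbolic periodic orbit persists under the $C^1$-small error. ∎
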